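# MEP: A Multilevel Exogenous Planner and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In many control problems a small system is steered against a large process, such as prices or weather, that the agent cannot influence. One simulated path of that process serves every controlled state and action at once, which suggests that planning might take only polynomially many simulations. We prove that it does not. With $S$ controlled states, $A$ actions and horizon $H$, we give a planner that reaches accuracy $\epsilon$ with $(C_\delta\log SA)^H\epsilon^{-2-\delta}$ queries. We show that the base $\log SA$ is optimal up to a constant factor among bounds polynomial in $1/\epsilon$. Even at constant accuracy, $2^H$ queries are necessary with $O(H)$ controlled states and actions. In zero-sum games, $O(\log H)$ states and two actions force $2^{\Omega(H/\log^2H)}$ queries. The $2^H$ bound persists when the uncontrolled process mixes perfectly in two steps.

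## 1 INTRODUCTION

Planning by simulation underlies some of the best-known achievements of reinforcement learning, including expert play in Go (Silver et al., 2016). Its cost is driven by the number of states and by the horizon. Sparse sampling (Kearns et al., 2002) removes the dependence on the number of states, but is exponential in the horizon $H$. For general Markov decision processes (MDPs) this is unavoidable, because the $A^H$ action sequences may lead to unrelated states.

We study a common situation in which that obstacle is absent. The state has a large *exogenous* part $x$, which ignores the agent, and an *endogenous* part $s$ with only $S$ values:

$$x'\sim P(\cdot\mid x),\qquad s'=f(s,a,x'). \tag{1}$$

Along one sampled exogenous path, dynamic programming compares all $A^H$ action sequences in time $O(SAH)$. Can we therefore plan with a number of simulations polynomial in $S$, $A$ and $H$, however large the exogenous space is? For optimal stopping at fixed accuracy, Goldberg and Chen (2018) showed that we can. For general problems of the form (1), we know of no earlier answer. The usual method, hindsight optimization (Chong et al., 2000), has guarantees that depend on a problem-specific bias (Sinclair et al., 2023).

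A battery trading on an electricity market is a typical example. The charge level is endogenous, while weather, demand and price history are exogenous. Inventory control and the switching of a plant between operating modes have the same form.

We answer the question negatively and determine what exogenous structure does provide. It lowers the base of the exponential to $O(\log SA)$, and as a function of $SA$ this base is optimal. The dependence on $H$ stays exponential at constant accuracy with $O(H)$ endogenous states. With an opponent, a nearly exponential dependence appears with only $O(\log H)$ states.

We then examine two restrictions that might be expected to help: rapid mixing of the exogenous process, and endogenous dynamics that are known and deterministic. Neither allows polynomial cost.

## 2 A MULTILEVEL EXOGENOUS PLANNER

We first fix the model and the planner's access to it, and then describe the algorithm.

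### 2.1 BACKGROUND

A problem has finite exogenous layers $X_0=\{x_0\},X_1,\dots,X_H$, a set of $S$ endogenous states with initial state $s_0$, and $A\ge2$ actions. At time $t<H$ the agent sees $(x_t,s_t)$, chooses $a_t$ and receives $R(x_t,s_t,a_t)\in[-1,1]$. The state then changes according to Equation 1. At time $H$ the agent receives $g(x_H,s_H)\in[-1,1]$. The optimal values satisfy $V_H=g$ and

$$V_t(x,s)=\max_a\Big\{R(x,s,a)+\mathbb E_{x'\sim P(\cdot\mid x)}V_{t+1}\big(x',f(s,a,x')\big)\Big\}. \tag{2}$$

We also consider turn-based zero-sum *games*. Each pair $(t,s)$ belongs to one of two players, Max and Min, and Equation 2 takes a minimum at Min's pairs. Min can also be viewed as the adversary in a robust MDP (Iyengar, 2005).

In a *query*, the planner names any exogenous state $x$. It receives the complete tables $R(x,\cdot,\cdot)$, $f(\cdot,\cdot,x)$ and $g(x,\cdot)$, whichever are defined in that layer. Unless $x\in X_H$, it also receives a fresh sample from $P(\cdot\mid x)$. A query is thus at least as informative as a call to an ordinary generative model.

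Earlier work on exogenous states (Dietterich et al., 2018) has led to efficient learning under further assumptions. Efroni et al. (2022) take the exogenous part to be irrelevant to rewards and endogenous transitions. Wan et al. (2024) focus on independent inputs of small effective dimension. Maran et al. (2026) allow Markovian inputs, with bounds that depend on the number of exogenous states. Here the exogenous process is relevant, has memory and may be arbitrarily large.

### 2.2 ALGORITHM

Algorithm 1 estimates the whole vector $V_t(x,\cdot)$. Each sampled successor is applied to all $SA$ state–action pairs. The level $j$ sets the precision: the algorithm averages many crude estimates and corrects them with a few accurate ones.

For $\delta\in(0,1]$, the sample sizes are $M_d=\lceil M2^{(2+\delta/2)d}\rceil$. The analysis chooses $M\ge1$ proportional to $\log SA$.

---

**Algorithm 1** MEP$(x,j)$

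1. If $j=0$, return the zero vector.
2. Query $x$. If $x\in X_H$, return $g(x,\cdot)$. Otherwise set $Q=R(x,\cdot,\cdot)$.
3. For $i=1,\dots,j$, repeat the following $M_{j-i}$ times independently:
   - Draw $x'\sim P(\cdot\mid x)$ and query $x'$.
   - Compute $v=\mathrm{MEP}(x',i)-\mathrm{MEP}(x',i-1)$.
   - For every $(s,a)$, add $v(f(s,a,x'))/M_{j-i}$ to $Q(s,a)$.
4. Return the vector with entries $\max_aQ(s,a)$, using the minimum at Min's states.

---

The algorithm combines known tools. Its telescoping sum is that of multilevel Monte Carlo (Giles, 2008), with geometric sample sizes as in multilevel Picard schemes (Hutzenthaler et al., 2022). Related recursions have been used for Bellman equations (Beck et al., 2023) and nested expectations (Syed & Wang, 2023). Our main contribution is to show that its dependence on the horizon is necessary.

## 3 PLANNING COMPLEXITY

A randomized planner is *$\epsilon$-accurate* on a class if, on every problem in the class, it outputs a number within $\epsilon$ of $V_0(x_0,s_0)$ with probability at least $2/3$. Its cost is its worst-case number of queries. Our lower bounds allow adaptive queries and unlimited computation.

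They also apply to choosing an action. Each hard family has two candidate initial endogenous states, and the planner cannot tell which is the good one. Adding a first step that chooses between them makes the first action equally hard to find.

The idea of the lower bounds is as follows. Every exogenous history carries a hidden label. The labels of its successors are shares of that label, and a few shares reveal nothing about it. Only labels in the last layer can be read, so exponentially many are needed to learn anything about the root (Lemma 4.2).

The endogenous state is a claim about the current label. An optimal agent keeps a true claim true, whereas a false claim rarely becomes true (Lemmas 4.3 and 4.4). The optimal value therefore reveals the root label. In a game, Min can point to an incorrect bit, so the state needs to hold only one bit of the label and its position (Lemma 4.5). Theorem 4.6 combines these results with the upper bound of Proposition 4.1.

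Several ingredients come from other fields. The shares are those of Shamir (1979) and of schemes based on random codes (Chen et al., 2007), composed recursively as in Benaloh and Leichter (1988). Passing a claim to a random successor is the mechanism of the sum-check protocol (Lund et al., 1992). Letting an opponent locate an error is standard in refereed games (Feige & Kilian, 1997).

The closest precedent we know is due to Shamir (1992). He showed that PSPACE has interactive proofs whose verifier uses logarithmic workspace and may reread its random bits. Reading the workspace as $s$ and the random bits as $x$ gives computational hardness for succinctly described problems with polynomially many endogenous states. Our bounds count queries, need no complexity assumption, and use linearly or logarithmically many states.

## 4 ANALYSIS

We write $\log$ for the base-two logarithm, $\|\cdot\|$ for the maximum norm and $\mathbb F_q$ for the integers modulo a prime $q$. A problem can always be lengthened by idle steps, so a lower bound for one horizon holds for all larger horizons.

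### 4.1 ACCURACY AND COST

We use Nemirovski's inequality (see Dümbgen et al., 2010). There is an absolute constant $C_0$ such that independent, centered random vectors $Y_i\in\mathbb R^N$, with $N\ge2$, satisfy

$$\mathbb E\Big\|\sum_iY_i\Big\|^2\le C_0\log N\sum_i\mathbb E\|Y_i\|^2. \tag{3}$$

**Proposition 4.1** *For $\epsilon,\delta\in(0,1]$ and suitable $M$ and $j$, the entry $s_0$ of $\mathrm{MEP}(x_0,j)$ is $\epsilon$-accurate on all MDPs and games. It uses at most $(C_\delta\log SA)^H\epsilon^{-2-\delta}$ queries, where $C_\delta$ depends only on $\delta$.*

**Proof** Define

$$e_t(j)=\max_{x\in X_t}\big(\mathbb E\|\mathrm{MEP}(x,j)-V_t(x,\cdot)\|^2\big)^{1/2}.$$

We prove by backward induction on $t$ that

$$e_t(j)\le(H+1)2^{H-t-j}. \tag{4}$$

This holds for $j=0$ because $|V_t|\le H+1$. It holds for $t=H$ and $j\ge1$ because the output is exact.

For the remaining cases, put $\eta=(H+1)2^{H-t-1}$. The expectations of the level differences telescope. Hence $\mathbb EQ$ differs from the exact table inside Equation 2 by at most $e_{t+1}(j)\le\eta2^{-j}$ in norm.

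One sample of the level-$i$ difference has root-mean-square norm at most $e_{t+1}(i)+e_{t+1}(i-1)\le3\eta2^{-i}$. Centering at most doubles this. Equation 3 and the triangle inequality give

$$\big(\mathbb E\|Q-\mathbb EQ\|^2\big)^{1/2}
\le\sum_{i=1}^j6\eta2^{-i}\sqrt{\frac{C_0\log SA}{M_{j-i}}}
\le\eta2^{-j}\,\frac{6}{1-2^{-\delta/4}}\sqrt{\frac{C_0\log SA}{M}}.$$

Choose $M=O_\delta(\log SA)$ so that the right side is at most $\eta2^{-j}$. Taking maxima or minima over actions does not increase the error, so Equation 4 follows.

Let $\nu_t(j)$ be the number of queries made by a call in layer $t$. Then $\nu_t(0)=0$, $\nu_H(j)\le1$, and

$$\nu_t(j)\le1+\sum_{i=1}^jM_{j-i}\big(2+\nu_{t+1}(i)+\nu_{t+1}(i-1)\big).$$

Put $b=9M/(1-2^{-\delta/2})$. Since $M_d\le2M2^{(2+\delta/2)d}$, induction gives

$$\nu_t(j)\le1+8Mb^{H-t-1}2^{(2+\delta)j}\sum_{d\ge0}2^{-\delta d/2}\le b^{H-t}2^{(2+\delta)j}.$$

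Finally, take $j=\lceil\log(2(H+1)2^H/\epsilon)\rceil$. Then $e_0(j)\le\epsilon/2$, so the error exceeds $\epsilon$ with probability at most $1/4$. As $2^j\le16^H/\epsilon$, the cost is at most $(16^3b)^H\epsilon^{-2-\delta}$. □

### 4.2 HIDING A LABEL

Fix a finite set of *labels*, a finite set of *pads* and a countable set $\Xi$ of *inputs*. A rule $\phi(\ell,c,\xi)$ produces a new label from a label, a pad and an input. We call the rule *$D$-hiding* if, for any $D$ or fewer inputs $\xi_i$ and a uniformly random pad $c$, the joint law of the values $\phi(\ell,c,\xi_i)$ does not depend on $\ell$.

Consider the tree whose nodes are the sequences of at most $n$ inputs. Give each node $v$ an independent uniform pad $c(v)$. Fix the root label and define the other labels by

$$\ell(v\xi)=\phi(\ell(v),c(v),\xi). \tag{5}$$

**Lemma 4.2** *Let $\phi$ be $D$-hiding.*

*(i) If an adaptive randomized algorithm reads fewer than $(D+1)^n$ leaf labels, the law of its output does not depend on the root label.*

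*(ii) Suppose each labelled tree defines a planning problem in which a query can be answered by reading at most one leaf label. Suppose also that, for all pads, one root label gives value $1$ and another gives value at most $1-\Delta$. Then every $\epsilon$-accurate planner with $\epsilon<\Delta/2$ needs at least $(D+1)^n$ queries.*

**Proof** We first show, by induction on $n$, that the labels on a fixed set $E$ of fewer than $(D+1)^n$ leaves have a law that does not depend on the root label. If $n=0$, then $E$ is empty.

For $n\ge1$, call a child of the root *heavy* if its subtree contains at least $(D+1)^{n-1}$ elements of $E$. At most $D$ children are heavy. Given the root pad, the subtrees are independent, and each depends on that pad only through the label at its top.

By induction, the observed labels below a child that is not heavy have a fixed law, whatever that child's label is. The joint law on $E$ is therefore determined by the joint law of the labels of the heavy children. By the hiding property, this does not depend on the root label.

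Now fix the coins of an adaptive algorithm. A possible transcript $(v_1,y_1),\dots,(v_\nu,y_\nu)$ occurs exactly when $\ell(v_i)=y_i$ for all $i$. This event concerns a fixed set of leaves, so its probability does not depend on the root label. This proves (i).

For (ii), consider the event that the planner outputs at least $1-\epsilon$. For every choice of pads, it has probability at least $2/3$ under the first root label and at most $1/3$ under the second. Averaging over the pads contradicts (i) if the planner makes fewer than $(D+1)^n$ queries. □

The pads are drawn once, when the problem is created. An optimal policy for that problem may depend on them, while the planner can learn about them only through queries.

### 4.3 ONE AGENT

A finite list $U$ of vectors in $\mathbb F_q^m$ is a *$(D,\rho)$-list* if it has two properties:

1. Any $D$ or fewer entries are linearly independent.
2. For every $c\in\mathbb F_q^m$ and every nonzero $e\in\mathbb F_q$, at most a fraction $\rho$ of the entries $u$ satisfy $\langle c,u\rangle=e$.

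**Lemma 4.3** *Given a $(D,\rho)$-list in $\mathbb F_q^m$ and $\epsilon<(1-\rho)^n/2$, every $\epsilon$-accurate planner needs at least $(D+1)^n$ queries on MDPs with $S=q$, $A=q^m$ and horizon $n$.*

**Proof** Labels lie in $\mathbb F_q$ and pads in $\mathbb F_q^m$. An input is a pair $\xi=(u,k)$, where $u$ is an entry of $U$ and $k\in\mathbb F_q$. Set

$$\phi(\ell,c,(u,k))=\ell+\langle c,u\rangle+k.$$

Given at most $D$ inputs, linear independence provides a vector $c_0$ with $\langle c_0,u\rangle=1$ for every entry $u$ that occurs. On these inputs, $\phi(\ell,c,\xi)=\phi(0,c+\ell c_0,\xi)$. Since $c+\ell c_0$ is uniform, the rule is $D$-hiding.

The exogenous state is the sequence of inputs so far, and each step appends a uniform input. Endogenous states lie in $\mathbb F_q$, with $s_0=0$, and actions lie in $\mathbb F_q^m$. Define

$$s'=s+\langle a,u\rangle+k,\qquad R=0,\qquad g(x,s)=\mathbf 1\{s=\ell(x)\}. \tag{6}$$

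Only $g$ depends on the labelled tree, so a query requires at most one leaf label.

The discrepancy $e=s-\ell(x)$ evolves by

$$e'=e+\langle a-c(x),u\rangle,$$

where $u$ is drawn after $a$ is chosen. If $e=0$, the action $a=c(x)$ keeps it zero. Root label $0$ therefore gives value $1$.

If $e\ne0$, then $\Pr(e'=0)\le\rho$ under every action. Root label $1$ therefore gives value at most $1-(1-\rho)^n$. Lemma 4.2 completes the proof. □

We need one list with very small $\rho$, and another with $D$ proportional to $\log A$.

**Lemma 4.4** *(i) For every prime $q$ and $1\le D<q$, there is a $(D,D/(q-1))$-list in $\mathbb F_q^D$.*

*(ii) For every $m\ge20$, there is a $(\lfloor m/20\rfloor,3/4)$-list in $\mathbb F_2^m$.*

**Proof** For (i), list the vectors $(\alpha,\alpha^2,\dots,\alpha^D)$ with $\alpha\ne0$. The Vandermonde determinant gives independence. For $e\ne0$, the polynomial $\sum_ic_i\alpha^i-e$ is nonzero and has at most $D$ roots.

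For (ii), draw $10m$ independent uniform vectors. Let $h$ be the binary entropy function. There are at most $2^{10m\,h(1/200)}\le2^{0.46m}$ nonempty sets of at most $m/20$ entries, and each sums to zero with probability $2^{-m}$. So the first property fails with probability at most $2^{-0.54m}$.

The second property is trivial for $c=0$. For a fixed $c\ne0$, Hoeffding's inequality bounds its failure probability by $\exp(-10m/8)$. The total failure probability is at most $2^{-0.54m}+2^m\exp(-1.25m)<1$. □

### 4.4 TWO AGENTS

With the first list and $D=1$, a false claim can become true with probability $1/(S-1)$ in each step. An opponent lets us make the corresponding probability exponentially small in $S$.

**Lemma 4.5** *Let $w\ge1$ and $\epsilon<(1-2^{-w})^{nw}/2$. Every $\epsilon$-accurate planner needs at least $2^n$ queries on games with $8w+7$ endogenous states, two actions and horizon $2nw(w+1)$.*

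**Proof** Labels and pads lie in $\mathbb F_2^w$. An input is a matrix $B\in\mathbb F_2^{w\times w}$, and

$$\phi(\ell,c,B)=c+B\ell.$$

This value is uniform for every $\ell$ and $B$, so the rule is $1$-hiding.

The game has one *round* for each of the $n$ levels of the tree. Consider a round that starts at a node with label $\ell$ and pad $c$. It has $w$ *phases*. Phase $j$ draws the bits $B_{1j},\dots,B_{wj}$ uniformly, one at a time. The exogenous state consists of the time and all bits drawn so far. Define

$$y^0=c,\qquad y^j_i=y^{j-1}_i+\ell_jB_{ij}. \tag{7}$$

Then $y^w$ is the label for the next round.

At the start of phase $j$, the endogenous state is either an absorbing state $\mathrm{Win}$ or one of two kinds of *claim*:

- $L(i,e)$, with $i\ge j$, asserts that $\ell_i=e$.
- $Y(i,z)$ asserts that $y^{j-1}_i=z$.

Here $e$ and $z$ are bits. There are also auxiliary states $Y(i,z,e)$, $T(e)$ and $T(e,z)$. The total number of states is $1+2w+2w+4w+2+4=8w+7$.

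Phase $j$ consists of the following $2w+2$ steps. A state not mentioned in a step is unchanged.

1. State $L(j,e)$ moves to $T(e)$. At $Y(i,z)$, Max chooses a bit $e$ and moves to $Y(i,z,e)$.
2. At $Y(i,z,e)$, Min either stays or moves to $T(e)$.
3. For each $i=1,\dots,w$, two steps occur.
   - At $T(e)$, Max chooses a bit $z$. The bit $B_{ij}$ is then drawn, and the state becomes $T(e,z+eB_{ij})$. In the same step, a state $Y(i,z,e)$ with this index $i$ becomes $Y(i,z+eB_{ij})$.
   - At $T(e,z)$, Min chooses between $Y(i,z)$ and $T(e)$. When $i=w$, the second choice leads to $\mathrm{Win}$ instead.

The states $T$ test the assertion $\ell_j=e$. A state $Y(i,z)$ created during phase $j$ asserts that $y^j_i=z$, and waits for the phase to end.

Every claim $L(i,e)$ is tested in phase $i$, so a round ends at $\mathrm{Win}$ or at a claim $Y(i,z)$ about $y^w$. The last transition of the round renames this claim $L(i,z)$. The game starts at $L(1,0)$ and has $R=0$. Its terminal reward is $1$ at $\mathrm{Win}$ and at true claims, and $0$ elsewhere. The transitions use only the drawn bits, so a query requires at most one leaf label.

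*A true claim has value one.* In each phase, Max chooses $e=\ell_j$ in step 1 and $z=y_i^{j-1}$ in the test. Both are determined by the exogenous state at that time. By Equation 7, every resulting claim is true, whatever Min does.

*A false claim usually stays false.* Suppose phase $j$ begins at a false claim. If it is $L(i,e)$ with $i>j$, it is unchanged. If it is $Y(i,z)$ and Max chooses $e=\ell_j$, Min stays. The same bit $\ell_jB_{ij}$ is then added to the claimed and the true value, so the new claim is false.

In all other cases, Min can ensure that play enters $T(e)$ with $e\ne\ell_j$. In the $i$th trial of the test,

$$(z+eB_{ij})-y^j_i=z-y^{j-1}_i+B_{ij}.$$

Max chooses $z$ before $B_{ij}$ is drawn, so this is a uniform bit given the past. Min moves to the offered claim the first time the bit equals $1$, and that claim is false. The probability that this never happens is $2^{-w}$.

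Min can thus keep the claim false through each phase with conditional probability at least $1-2^{-w}$. Root label $(0,\dots,0)$ gives value $1$, while root label $(1,0,\dots,0)$ gives value at most $1-(1-2^{-w})^{nw}$. Lemma 4.2 completes the proof. □

### 4.5 DEPENDENCE ON THE HORIZON

**Theorem 4.6** *For $\epsilon,\delta\in(0,1]$, planning to accuracy $\epsilon$ takes at most $(C_\delta\log SA)^H\epsilon^{-2-\delta}$ queries in MDPs and games. The following lower bounds hold even if everything except the terminal reward is known.*

*(a) Let $m\ge20$. If an $\epsilon$-accurate planner uses at most $Cb^H\epsilon^{-p}$ queries, for all $H$ and $\epsilon$, on MDPs with $S=2$ and $A=2^m$, then $b\ge m/(20\cdot4^p)$. For each fixed $p>2$, the best base as a function of $SA$ is therefore $\Theta(\log SA)$.*

*(b) Accuracy $1/3$ requires $2^H$ queries on MDPs with $S=A\le8H$. More generally, on MDPs with $SA\le N$ it requires*

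$$\left\lfloor\frac{\log N}{\log(8H\log N)}\right\rfloor^{H}$$

*queries whenever this base is at least $2$.*

*(c) Let $w=\lceil\log4H\rceil$. Accuracy $1/3$ requires $2^{\lfloor H/(2w(w+1))\rfloor}$ queries on games with $8w+7$ endogenous states and two actions.*

*(d) Let $\epsilon<1/2$ and let the horizon be sufficiently large. Accuracy $\epsilon$ requires $\frac12(2\epsilon)^{-\gamma\ln2}$ queries, where*

- *$\gamma=q-2$ for MDPs with $S=A=q$, for any prime $q\ge3$;*
- *$\gamma=(2^w-1)/w$ for games with $S=8w+7$ and $A=2$, for any $w\ge1$.*

**Proof** The upper bound is Proposition 4.1.

(a) Apply Lemmas 4.3 and 4.4(ii) with $n=H$ and $\epsilon=4^{-H}/3$. They give $(m/20)^H\le C3^p(4^pb)^H$. Take $H$th roots and let $H$ tend to infinity.

(b) For $D\ge1$, Bertrand's postulate gives a prime $q$ with $4DH<q\le8DH$. The list of Lemma 4.4(i) has $\rho\le1/(4H)$, so $(1-\rho)^H\ge3/4$. By Lemma 4.3, accuracy $1/3$ requires $(D+1)^H$ queries with $S=q$ and $A=q^D$.

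Taking $D=1$ proves the first statement. For the second, let $D+1$ be the stated base. Then $q\le8H\log N$, and so $SA=q^{D+1}\le N$.

(c) Apply Lemma 4.5 with $n=\lfloor H/(2w(w+1))\rfloor$. Its hypothesis holds because $(1-2^{-w})^{nw}\ge1-H2^{-w}\ge3/4$.

(d) Take $n=\lfloor\gamma\ln(1/(2\epsilon))\rfloor$. For $y>0$ we have $1-1/(y+1)>\exp(-1/y)$. With $y=q-2$, this gives $(1-1/(q-1))^n>2\epsilon$ in the first case. With $y=2^w-1$, it gives $(1-2^{-w})^{nw}>2\epsilon$ in the second. Lemma 4.3 with $D=1$, or Lemma 4.5, now gives the bound $2^n\ge\frac12(2\epsilon)^{-\gamma\ln2}$. □

## 5 APPLICATIONS

The problems above remember their entire exogenous history, and that history drives the endogenous transitions. We now show that the difficulty depends on neither feature.

### 5.1 RAPIDLY MIXING INPUTS

**Corollary 5.1** *The $2^H$ bound of Theorem 4.6(b) holds, with $P$ and $f$ available only through queries, even if the exogenous process has all of the following properties:*

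- *Given any $x_t$, the state $x_{t+2}$ is exactly uniform on $X_{t+2}$.*
- *Every transition into $X_{t+1}$ has probability at most $8H/|X_{t+1}|$.*
- *An exogenous state is described by $O(H)$ bits.*

**Proof** Use the list of Lemma 4.4(i) with $D=1$ and $4H<q\le8H$. A *type* is a tuple $(\ell,c,u,k)\in\mathbb F_q^4$ with $u\ne0$. Each layer $t\ge1$ has $K=100\cdot4^H$ states of each type. Types are assigned to state names uniformly at random subject to these counts, independently across layers. The initial state has label $0$ or $1$ and a uniform pad.

From a state with label $\ell$ and pad $c$, draw $u\ne0$, $k$ and $c'$ uniformly. Move to a uniform state of type $(\ell+cu+k,\,c',\,u,\,k)$. Equation 6 defines the rest of the problem, with $u$ and $k$ read from the new state. The value calculation in Lemma 4.3 is unchanged, so the two root labels give values $1$ and at most $1/4$.

The new label and pad are jointly uniform whatever the previous state was. After one more step the whole type is uniform, which proves the first property. Each transition is uniform on a $1/q$ fraction of the next layer, which proves the second. The third follows from $|X_t|\le Kq^4$.

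Suppose a planner makes $\nu<2^H$ queries. Generate the type of a name only when that name is first queried or returned. At most $2\nu$ names are ever assigned in this way. Compare the true process with an ideal one that differs in two respects:

1. An unassigned name that is queried receives a uniform type. In the true process its type is drawn without replacement, which differs by at most $2\nu/K$ in total variation.
2. A sampled successor always receives a uniform unassigned name. In the true process it is an assigned name with probability at most $2\nu/K$, and otherwise is uniform among the unassigned names.

The two transcripts are therefore within $4\nu^2/K\le0.04$ in total variation.

In the ideal process, the assigned names form a forest. The trees that do not contain $x_0$ can be simulated without knowing its label. The tree containing $x_0$ can be simulated from Equation 5 with inputs $(u,k,j)$, where $j$ is the number of the query that drew the successor and $\phi$ ignores $j$. The simulation draws $u$ and $k$ itself and reads at most $\nu$ leaf labels.

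By Lemma 4.2(i), the ideal output has the same law under both root labels. The true output laws thus differ by at most $0.08$ in total variation. Accuracy $1/3$ requires a difference of at least $1/3$. □

The random grid method of Rust (1997) exploits bounded transition densities, but it evaluates those densities. Corollary 5.1 shows that boundedness is not enough when only samples are available.

### 5.2 SWITCHING AND STORAGE

**Corollary 5.2** *Suppose the endogenous dynamics are known and deterministic, and the exogenous state affects only rewards. Accuracy $1/3$ still requires:*

*(i) $2^H$ queries with at most $64H^2$ endogenous states, each reachable from every other in one step, and an exogenous process as in Corollary 5.1;*

*(ii) $2^{\lfloor(H/72)^{1/3}\rfloor}$ queries, for $H\ge72$, when the endogenous state is a storage level with at most $H$ values and the actions change it by $-1$, $0$ or $+1$.*

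**Proof** We start from the MDP of Equation 6 with $D=1$, horizon $n$ and $4n<q\le8n$. We enforce its transitions by giving reward $-1$ to *illegal* moves and $0$ to legal ones. The return from an illegal move onward is at most $0$, and legal play always returns at least $0$. Allowing illegal moves therefore does not change the optimal value.

(i) Take $n=H$ and the exogenous process of Corollary 5.1. The endogenous state is a pair $(s,a)\in\mathbb F_q^2$, initially $(0,0)$. An action adds any vector $(b_1,b_2)\in\mathbb F_q^2$ to it. The action is legal if $b_1=0$ at time zero, or if $b_1=au+k$ at later times, where $u$ and $k$ belong to the current exogenous state. The terminal reward is $\mathbf 1\{s+au+k=\ell(x_H)\}$.

A legal move thus updates the claim and freely chooses the next action of the original MDP. The two problems have the same value, and a query to the new one can be answered by one query to the original.

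(ii) Use the exogenous tree of Lemma 4.3. Identify $\mathbb F_q$ with $\{0,\dots,q-1\}$ and encode $(s,a)$ as the level $qs+a$. Moves outside the range are illegal and leave the level unchanged. Replace each original step by two stages.

The first stage has $q-1$ steps, and its legal moves are those that preserve $s$. This lets the agent select any $a$. The input $(u,k)$ is drawn after the last of these moves.

The second stage carries out the permutation $(s,a)\mapsto(s+au+k,a)$ of the $q^2$ levels. Odd–even transposition sort realizes any permutation of $q^2$ items in $q^2$ rounds of disjoint adjacent swaps (Knuth, 1998, Section 5.3.4). In each round, the only legal move from a level is the one these swaps prescribe.

The terminal reward is $\mathbf 1\{s=\ell(x)\}$, as before. Legal play reproduces the original MDP, and only this reward depends on the labels, so $2^n$ queries are required. The horizon is $n(q^2+q-1)\le72n^3$ and there are $q^2\le64n^2$ levels. Take $n=\lfloor(H/72)^{1/3}\rfloor$. □

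## 6 CONCLUSION

We have shown that a small endogenous state space does not make planning polynomial in the horizon. Sharing exogenous samples lowers the base of the exponential to $O(\log SA)$, and this is optimal among bounds polynomial in $1/\epsilon$. Exponential cost is already necessary at constant accuracy with linearly many states, and nearly exponential cost with logarithmically many states in a game.

Two quantitative questions remain. At constant accuracy, our upper and lower bases differ by a factor of order $\log(H\log SA)$. For a fixed number of states, Theorem 4.6(d) forces an exponent of $1/\epsilon$ that is linear in $S$ for MDPs and exponential in $S$ for games. We have not proved matching upper bounds in that regime.
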